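# How Much Monitoring Is Enough: The Sample Complexity of Moral Hazard with Arbitrary Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company that buys preference labels can audit only a sample of each annotator's work. How large must the sample be before some contract brings the company within $\epsilon$ of the first best, and what should that contract look like? Answers are known for an agent with finitely many actions (Frick et al. 2023) and for a single effort level with convex cost (Liu et al. 2025a). We answer both questions for arbitrary action sets, costs and signal spaces, assuming bounded likelihood ratios. First, one formula, built from a kernel that extends Fisher information, gives the required sample size up to constants. Second, at the price of a logarithmic factor, three instruments always suffice: a piece rate, a payment for each pair of samples, and a pass/fail test. Both results hold with dimension-free constants for contracts that must tolerate approximate best responses. They hold for exact best responses when the signal laws span a finite-dimensional space. Third, with $m$ signal values and a Lipschitz benefit, the worst-case sample size is $\Theta(\sqrt m/\epsilon^{3/2})$. This is less than the $\Theta(\sqrt m/\epsilon^2)$ needed to test the annotator to the same accuracy.

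## 1 Introduction

Language models are aligned on preference labels bought from annotators whose effort the buyer cannot observe. Liu et al. (2025a) model this as moral hazard with $n$ audited samples. Their annotator chooses one number, the probability of reading an item carefully, at a convex cost. They show that the company's shortfall from the first best has order $1/n$ and that a linear contract attains this order. With finitely many actions, Frick et al. (2023) find an exponentially small shortfall, attained by a binary contract. The two models give different rates, different contracts and different measures of monitoring quality.

Neither model covers the choices an annotator really has. She can be careful on short prompts and careless on long ones, follow a rule of thumb, or hand some items to a language model. Such actions have no order or convexity, so first-order conditions do not describe her behavior. They can also be arbitrarily close to one another, so large-deviation estimates do not settle the problem either. This paper treats the problem with no structure on the action set and proves three results.

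The first result identifies the sample complexity (Theorem 4.4). Roughly, $n$ samples suffice exactly when there is a nearly efficient action against which every random deviation satisfies

$$\text{expected cost saving}\ \le\ \sqrt{\epsilon\,\big(\mathbb E\,e^{n\kappa(b,b')}-1\big)}.$$

Here $b,b'$ are two independent draws of the deviation, and $\kappa$ is the covariance of their one-sample likelihood ratios. The $1/n$ rate and the exponential rate are two evaluations of this formula.

The second result identifies a universal form of contract (Theorem 4.6). If any contract achieves a loss of $\epsilon$ with $n$ samples, then a piece rate, a pair payment and a pass/fail test achieve $O(\epsilon)$ with $O(n\log(1/\epsilon))$ samples. Outside the test, pay never needs to depend on interactions among three or more samples. The pair payment cannot be omitted.

The third result separates incentivizing from assessing (Theorem 4.7). For a Lipschitz benefit, the worst case over all action sets and costs is $\Theta(\sqrt m/\epsilon^{3/2})$ samples. A contract can therefore deter deviations that no test on the same data can reliably detect.

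The main obstacle is the bound on wages. Duality produces a payment rule with small variance under the intended action, but the rule is unbounded. Clipping it can destroy incentives, because its variance under a deviation may be enormous. We construct one penalty that offsets the clipping error for all deviations at once and costs little under the intended action (Proposition 4.5).

### 1.1 Related literature

**Annotation monitoring.** The closest work is Liu et al. (2025a), from which we take the model and the question. Liu et al. (2025b) extend its binary-contract analysis to asymptotically normal statistics. Gao et al. (2016) show that cheap but consistent signals undermine agreement-based payments, which is one reason to allow general actions.

**Contract design.** The model descends from Holmström (1979). Frick et al. (2023) introduced the convergence question studied here and obtained the exact exponent for finite action sets. Like them, we reduce the principal's loss to the variance of pay. Sugaya and Wolitzky (2023) bound incentives in repeated games by a $\chi^2$-divergence and a variance, and our lower bound is an argument of that kind. Our contribution is the converse and the form of the contracts that achieve it. Quadratic schemes appear in Picard (1987) and Caillaud et al. (1992), for risk-neutral agents observed with additive noise. Holmström and Milgrom (1987) and Carroll (2015) give other foundations for simple contracts.

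**Statistical tools.** The duality step follows Barankin (1949), and the second moment of a mixture is a standard lower-bound device (Ingster and Suslina 2003). Brennan et al. (2021) expand it by the number of interacting samples, as we do. Inequality (11) is a two-measure variant of reverse hypercontractivity (Borell 1982, Mossel et al. 2013), which Liu et al. (2020) apply to hypothesis testing. The hard instance in Theorem 4.7 adapts that of Paninski (2008).

## 2 Problem Setup

An agent chooses an action $a$ from an arbitrary set $\mathcal A$. The principal observes independent signals $X_1,\dots,X_n$ with law $P_a$ on a measurable space $\mathcal X$. We write $\mathbb E_a$ and $\mathbb P_a$ for expectation and probability under $a$, for any number of samples.

Fix an integer $B\ge2$. We call $a$ *dominating* if $P_b\le BP_a$ for every $b\in\mathcal A$. No single audit is then overwhelming evidence of a deviation from $a$.

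The technology has *finite rank* if the measures $P_a$ span a finite-dimensional vector space. This holds for finitely many signals with any action set, and for finitely many actions with any signal space.

### 2.1 Annotator probability model

Our running example lets effort depend on the item. An item $\xi$, consisting of a prompt and two responses, is drawn from a fixed distribution. The annotator reads it carefully with probability $\eta(\xi)$, and her action is the function $\eta$. An audit returns $X=(\xi,A)$, where $A\in\{0,1\}$ records agreement with an expert or with her own repeated label:

$$\mathbb P(A=1\mid\xi)=\frac{1+s(\xi)\eta(\xi)}2 .\tag{1}$$

If the sensitivity satisfies $0\le s(\xi)\le1-1/B$, every action is dominating. Constant $s$ and $\eta$ give the model of Liu et al. (2025a).

## 3 Assessing Annotators: An Information Kernel

Fix a dominating action $a$, and let $\|\cdot\|$ denote the $L^2$ norm under $a$. Define

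$$\theta_b=\frac{dP_b}{dP_a}-1,\qquad \kappa_a(b,b')=\mathbb E_a[\theta_b\theta_{b'}].$$

In model (1),

$$\kappa_\eta(\eta',\eta'')=\mathbb E_\xi\big[\mathcal I\cdot(\eta'-\eta)(\eta''-\eta)\big],\qquad \mathcal I=\frac{s^2}{1-s^2\eta^2},$$

where $\mathcal I(\xi)$ is the Fisher information at item $\xi$.

A *prior* $\pi$ is a finitely supported probability distribution on $\mathcal A$. We measure the information that $t$ samples carry against $\pi$ by

$$J_t(a,\pi)=\sum_{b,b'}\pi_b\pi_{b'}\big(e^{t\kappa_a(b,b')}-1\big).$$

Let $\Lambda_b^k=\prod_{i\le k}(1+\theta_b(X_i))$ be the likelihood ratio of $k$ samples, and let $\Lambda_\pi^k=\sum_b\pi_b\Lambda_b^k$.

**Proposition 3.1.** *For integers $t\ge1$ and reals $r\ge1$,*

$$\|\Lambda_\pi^t-1\|^2\le J_t(a,\pi)\le\|\Lambda_\pi^{8Bt}-1\|^2,\qquad J_{rt}(a,\pi)\ge rJ_t(a,\pi).$$

Thus $J_t$ is the $\chi^2$-divergence of a random deviation, up to a constant factor in sample size.

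## 4 Incentivizing Annotators with Arbitrary Actions

### 4.1 Principal-agent model

Wages are bounded, and we normalize them to $[0,1]$. A contract is a measurable map $w:\mathcal X^n\to[0,1]$. Action $a$ gives the principal a benefit $\mu(a)$, bounded above. It costs the agent $c(a)$, which includes her reservation utility. Her payoff is

$$U_w(a)=\mathbb E_aG(w)-c(a).$$

Write $h=G^{-1}$, and let $\omega(a)=h(c(a))$ be the fixed wage that exactly compensates action $a$.

**Assumption 4.1.** The utility $G$ maps $[0,1]$ onto $[0,1]$ and is twice continuously differentiable, with $G'>0>G''$. For some $\gamma>0$, all $c(a)$ and $\omega(a)$ lie in $[4\gamma,1-4\gamma]$. We take $\gamma$ small enough that $1/2$ and $G(1/2)$ lie in the interior of this interval.

The first-best value and the *inefficiency* of an action are

$$\mathcal C=\sup_a\{\mu(a)-\omega(a)\},\qquad \Delta(a)=\mathcal C-\mu(a)+\omega(a).$$

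When the agent takes $b$ under $w$, the principal's loss relative to $\mathcal C$ is

$$\ell_w(b)=\Delta(b)+\mathbb E_bw-\omega(b).$$

**Assumption 4.2.** For some $\epsilon_0>0$, every action with $\Delta(a)\le\epsilon_0$ is dominating.

**Definition 4.3.** A contract is *$(\epsilon,0)$-good* if some maximizer $a$ of $U_w$ has $U_w(a)\ge0$ and $\ell_w(a)\le\epsilon$. For $\tau>0$, it is *$(\epsilon,\tau)$-good* if some action has $U_w\ge0$ and every $b$ with $U_w(b)\ge\sup U_w-\tau$ has $\ell_w(b)\le\epsilon$. Let $n^*(\epsilon,\tau)$ be the least $n\ge1$ for which such a contract exists, or $\infty$ if there is none.

The case $\tau=0$ is the usual second-best problem. Taking $\tau>0$ asks more of the contract, since it must work for every approximate best response. Whenever a best response exists, an $(\epsilon,\tau)$-good contract is also $(\epsilon,0)$-good.

Throughout, $C$ is a sufficiently large constant that may change from line to line. It depends only on $G$, $\gamma$ and $B$. In finite-rank statements it may also depend on the family $\{P_a\}$, but not on $c$ or $\mu$. We always take $\epsilon\le\min\{\epsilon_0,1\}/C$.

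### 4.2 General contracts

Given a target $a$, define the *required deterrence* of an action $b$ by

$$D_a(b)=\begin{cases}c(a)-c(b)+\tau,&\Delta(b)>\epsilon,\\ c(a)-c(b)-\tau,&\Delta(b)\le\epsilon.\end{cases}$$

For $\tau=0$ this is the cost saved by deviating. Let $N(\epsilon,\tau)$ be the least integer $t\ge1$ for which some $a$ with $\Delta(a)\le\epsilon$ satisfies

$$\sum_b\pi_bD_a(b)\le\sqrt{\epsilon\,J_t(a,\pi)}\qquad\text{for every prior }\pi.\tag{2}$$

Set $N=\infty$ if there is no such $t$. The monitoring technology enters $N$ only through the one-sample kernel $\kappa$.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, let $0\le\tau\le\epsilon$.*

*(a) $N(C\epsilon,\tau)\le C\,n^*(\epsilon,2\tau)$.*

*(b) If $\tau>0$, then $n^*(C\epsilon,\tau/C)\le C\,(\epsilon/\tau)\,N(\epsilon,\tau)$.*

*(c) If the technology has finite rank, then $n^*(C\epsilon,0)\le C\,N(\epsilon,0)$.*

For $\tau$ proportional to $\epsilon$, parts (a) and (b) determine the sample complexity of every problem, up to constant factors in $n$, $\epsilon$ and $\tau$. Parts (a) and (c) do the same for the exact second best in finite rank.

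The factor $\epsilon/\tau$ in (b) is necessary, and the constant in (c) must depend on the technology. To see this, take binary signals and two actions with $P_a(1)=p$, $P_b(1)=2p$, $c(a)-c(b)=\tau$ and $\Delta(b)=1$. Both $N(\epsilon,\tau)$ and $N(\epsilon,0)$ are at most $\lceil4\tau^2/(\epsilon p)\rceil$. Implementing $a$ requires $\tau\le\mathrm{TV}(P_a^n,P_b^n)\le np$.

The upper bounds rest on the next proposition. It shows that a constant factor in sample size compensates for the wage bounds. Write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

**Proposition 4.5.** *Let $a$ be dominating and $u\in[\gamma,1-\gamma]$. Let $f$ be a function of $k$ samples with $\mathbb E_af=0$ and $\|f\|\le\sigma$. There is $v:\mathcal X^{34Bk}\to[0,1]$ such that*

$$\mathbb E_av\ge u-C\sigma^2,\qquad \mathbb E_a(v-u)^2\le C\sigma^2,\qquad \mathbb E_bv\le\max\{u+\mathbb E_bf,\gamma\}\quad\text{for all }b.$$

#### Proof sketch of Theorem 4.4

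Full proofs are in Appendix A. The lower bound follows from the Cauchy–Schwarz inequality. The upper bound has three steps.

**Step 1. Find an unbounded contract.** Duality turns (2) into a function $f$ with $\|f\|^2\le\epsilon$ that deters every deviation.

**Step 2. Charge for the clipping error.** Average $f$ over a larger sample to get $\bar f$. Clipping benefits a deviation $b$ by at most a multiple of $V(b)=\mathbb E_b\bar f^2$. We construct a statistic $S\ge0$ with $\mathbb E_aS\le\epsilon$ and $\mathbb E_b[1/S]\le1/V(b)$ for all $b$. Dividing the clipped payment by $1+S/(4\gamma^2)$ removes the benefit.

**Step 3. Absorb the remaining slack.** For $\tau>0$, additional samples make the slack smaller than $\tau$. In finite rank, a small bounded correction removes it exactly.

### 4.3 Pairwise contracts

A *pairwise contract* consists of a piece rate $g:\mathcal X\to\mathbb R$, a symmetric pair payment $K:\mathcal X^2\to\mathbb R$, and a test $\psi:\mathcal X^n\to\{0,1\}$. It pays

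$$w=\psi(X_1,\dots,X_n)\cdot\Big[\frac1n\sum_ig(X_i)+\binom n2^{-1}\sum_{i<j}K(X_i,X_j)\Big]_0^1 .\tag{3}$$

An agent who fails the test receives the minimum wage. Let $n^{\rm pair}(\epsilon,\tau)$ be the sample complexity within this class.

**Theorem 4.6.** *Under Assumptions 4.1 and 4.2:*

*(a) For $0<\tau\le\epsilon$, $\;n^{\rm pair}(C\epsilon,\tau/C)\le C(\epsilon/\tau)N(\epsilon,\tau)\log(1/\tau)$. In particular,*

$$n^{\rm pair}(C\epsilon,\epsilon/C)\le C\,n^*(\epsilon,\epsilon)\log(1/\epsilon).$$

*(b) If the technology has finite rank, then*

$$n^{\rm pair}(C\epsilon,0)\le C\,n^*(\epsilon,0)\log(1/\epsilon).$$

The three instruments correspond to the three terms on the right of the inequality

$$e^x-1\le x+x^2+e^{-L}e^{(L+1)x}\qquad(x\in\mathbb R,\ L\ge0).\tag{4}$$

For $x\le1$ the first two terms suffice, and for $x>1$ the last one does. With $x=t\kappa_a(b,b')$, the first term is dual to a piece rate and the second to a pair payment. The third is dual to a statistic whose norm is so small that a test can replace it. In part (b), the test simply checks that finitely many empirical frequencies are close to their targets.

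### 4.4 The worst case

Fix $G,\gamma,B,\epsilon_0$ and $m\ge2$. Let $\mathfrak P_m$ be the class of problems that satisfy Assumptions 4.1 and 4.2 and have at most $m$ signal values, a compact action set, continuous $P,c,\mu$, and

$$|\mu(a)-\mu(b)|\le\mathrm{TV}(P_a,P_b).$$

The last condition says that actions which look alike under audit are worth about the same to the principal. Compactness and continuity ensure that best responses exist.

**Theorem 4.7.** *(a) With constants independent of $m$,*

$$\sup_{\mathfrak P_m}\,n^*(\epsilon,0)=\Theta\big(\sqrt m\,\epsilon^{-3/2}\big).$$

*Pairwise contracts attain this bound up to a factor $\log(1/\epsilon)$.*

*(b) In the worst case over $\mathfrak P_2$, contracts (3) with $K=0$ need $\Omega\big(\epsilon^{-2}/\log(1/\epsilon)\big)$ samples.*

Equivalently, the worst-case loss has order $(m/n^2)^{1/3}$ once $n\gg\sqrt m$. By comparison, testing a distribution on $m$ points against alternatives at distance $\epsilon$ takes $\Theta(\sqrt m\,\epsilon^{-2})$ samples in the worst case (Paninski 2008, Valiant and Valiant 2017). A test must move its statistic by a full standard deviation. A contract need only move expected pay by $\epsilon$, and it can afford a standard deviation of $\sqrt\epsilon$.

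### 4.5 Implications

**The known rates.** In the model of Liu et al. (2025a), $c$ is convex and increasing, and $J_t\ge t\,\mathcal I\cdot(\sum_b\pi_b(b-\eta))^2$. So (2) holds at an interior $\eta$, with $\tau=0$, once $t\ge c'(\eta)^2/(\epsilon\mathcal I)$. Point masses at $b\uparrow\eta$ show that this condition is also necessary. This gives the $1/n$ rate.

Now take finitely many actions with distinct laws, and suppose the efficient action $a$ is unique and is not the cheapest. For $b\ne b'$ we have $2\kappa_a(b,b')<\kappa_a(b,b)+\kappa_a(b',b')$. Hence $J_t\asymp\sum_{b\ne a}\pi_b^2e^{t\kappa_a(b,b)}$ for large $t$, and $N(\epsilon,0)=\Theta(\log(1/\epsilon))$. This recovers the exponential rate of Frick et al. (2023), though not their exact exponent.

**Corollary 4.8 (Which rates can occur?).** *Under Assumptions 4.1 and 4.2, suppose that $\mathcal X$ is finite and that $\{(P_a,c(a),\Delta(a)):a\in\mathcal A\}$ is semialgebraic. Then either $n^*(\epsilon,0)=\infty$ for all small $\epsilon$, or there is a rational $\alpha\ge0$ such that $n^*(\epsilon,0)$ is $\Omega(\epsilon^{-\alpha})$ and $O(\epsilon^{-\alpha}\log(1/\epsilon))$.*

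**Corollary 4.9 (Comparing technologies).** *Let two technologies satisfy Assumption 4.2, and let $r>0$. Suppose $\kappa_a^{(1)}-r\kappa_a^{(2)}$ is positive semidefinite whenever $\Delta(a)\le\epsilon_0$. Then $N^{(1)}(\epsilon,\tau)\le\lceil N^{(2)}(\epsilon,\tau)/r\rceil$.*

In model (1), the hypothesis holds for all costs and benefits if $\mathcal I^{(1)}\ge r\mathcal I^{(2)}$ at every item and effort level. The action set matters, however. Suppose a cheaper rule of thumb $b$ reproduces the signal law of the target, as can happen under self-consistency checks. Then $\theta_b=0$, and (2) with $\tau=0$ fails at every sample size.

### 4.6 Extension to heterogeneous annotators

Let the annotator privately know her type $i$, which determines her action set $\mathcal A_i$. Let $\mathcal A$ be the disjoint union of these sets, and measure $\Delta$ on $\mathcal A_i$ against the first best of type $i$. Keep Assumptions 4.1 and 4.2, and let $\tau>0$. Suppose each type has an action $a_i$ with $\Delta(a_i)\le\epsilon$ that satisfies (2) for a common $t$ and all priors on $\mathcal A$.

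The proof of Theorem 4.4(b) gives contracts $w_i$ on $C(\epsilon/\tau)t$ samples with $U_{w_i}(a_i)\ge0$ and $\mathbb E_bw_i\le\omega(b)+C\tau$ for all $b$. It also gives $U_{w_i}(b)<-\tau/C$ whenever $\Delta(b)>\epsilon$. Offer the menu $\{w_i\}$. Every choice of contract and action within $\tau/C$ of optimal then leaves the principal within $C\epsilon$ of her full-information payoff, for every type.

## 5 Conclusion

Under bounded likelihood ratios, the monitoring needed to approach the first best is determined by the pairwise covariances of deviations. A piece rate, a pair payment and a test use that monitoring nearly optimally, whatever the action set.

The constants are not sharp, and the general construction is not claimed to be computationally efficient. We do not know whether the logarithm in Theorem 4.6 is necessary. Unbounded likelihood ratios and agents who react to earlier audit results are not covered.

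## References

Barankin EW (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20.

Bochnak J, Coste M, Roy M-F (1998). *Real Algebraic Geometry.* Springer.

Borell C (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Brennan M, Bresler G, Hopkins SB, Li J, Schramm T (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.

Caillaud B, Guesnerie R, Rey P (1992). Noisy observation in adverse selection models. *Rev. Econ. Stud.* 59.

Carroll G (2015). Robustness and linear contracts. *Amer. Econ. Rev.* 105.

Frick M, Iijima R, Ishii Y (2023). Monitoring with rich data. arXiv:2312.16789.

Gao A, Wright JR, Leyton-Brown K (2016). Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv preprint.

Hoeffding W (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

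Holmström B (1979). Moral hazard and observability. *Bell J. Econ.* 10.

Holmström B, Milgrom P (1987). Aggregation and linearity in the provision of intertemporal incentives. *Econometrica* 55.

Ingster YI, Suslina IA (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Liu J, van Handel R, Verdú S (2020). Second-order converses via reverse hypercontractivity. arXiv:1812.10129.

Liu S, Wang H, Ma Z, Li X (2025a). How humans help LLMs: Assessing and incentivizing human preference annotators. arXiv:2502.06387.

Liu S, Cai Z, Wang H, Ma Z, Li X (2025b). Incentivizing high-quality human annotations with golden questions. arXiv:2505.19134.

Mossel E, Oleszkiewicz K, Sen A (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23.

Paninski L (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.

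Picard P (1987). On the design of incentive schemes under moral hazard and adverse selection. *J. Public Econ.* 33.

Sugaya T, Wolitzky A (2023). Monitoring versus discounting in repeated games. *Econometrica* 91.

Valiant G, Valiant P (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46.

## Appendix A. Proofs

For a function $f$ of $k$ samples and $n\ge k$, let $f^{[n]}$ be its average over all ordered $k$-tuples of distinct indices in $\{1,\dots,n\}$. This operation preserves the mean under every action. By Jensen's inequality, the second moment of $f^{[n]}$ under every action is nonincreasing in $n$. The technical lemmas are in Section A.3.

### A.1 Proofs for Section 3

#### Proof of Proposition 3.1

Let

$$\Gamma_j=\sum_{b,b'}\pi_b\pi_{b'}\kappa_a(b,b')^j=\Big\|\sum_b\pi_b\theta_b^{\otimes j}\Big\|^2\ge0.$$

Since $\mathbb E_a[\Lambda_b^k\Lambda_{b'}^k]=(1+\kappa_a(b,b'))^k$,

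$$\|\Lambda_\pi^k-1\|^2=\sum_{j\ge1}\binom kj\Gamma_j,\qquad J_t=\sum_{j\ge1}\frac{t^j}{j!}\Gamma_j .$$

Comparing coefficients gives $\|\Lambda^t_\pi-1\|^2\le J_t$ and $J_{rt}\ge rJ_t$.

Now let $k=8Bt$. For $j\le k/2$ we have $\binom kj\ge(k/2)^j/j!\ge t^j/j!$. For $j>k/2$, the bound $|\kappa_a|\le B$ gives $\Gamma_j\le B^{j-2}\Gamma_2$, so

$$\frac{t^j}{j!}\Gamma_j\le t^2\Gamma_2\Big(\frac{eBt}j\Big)^j\le t^2\Gamma_2(e/4)^j .$$

These terms sum to at most $3t^2\Gamma_2$. The term $j=2$ absorbs them, because $\binom k2\ge8t^2$. ∎

### A.2 Proofs for Section 4

#### Proof of Proposition 4.5

Compute $\bar f=f^{[2Bk]}$ and the statistic $S$ of Lemma A.3 on disjoint blocks of samples. Set

$$v=\frac{[u+\bar f]_0^1}{1+S/(4\gamma^2)} .$$

For every real $y$,

$$\big|[u+y]_0^1-(u+y)\big|\le(|y|-\gamma)_+\le y^2/(4\gamma).\tag{5}$$

Fix $b$ and put $V=\mathbb E_b\bar f^2$. The reciprocal of the denominator of $v$ is an increasing concave function of $1/S$. By Jensen's inequality and Lemma A.3, its mean under $b$ is at most $1/(1+V/(4\gamma^2))$. Independence and (5) give

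$$\mathbb E_bv\le\frac{(u+\mathbb E_bf)+\gamma\cdot V/(4\gamma^2)}{1+V/(4\gamma^2)}\le\max\{u+\mathbb E_bf,\gamma\}.$$

Finally, $0\le[u+\bar f]_0^1-v\le\min\{1,S/(4\gamma^2)\}$. Since $\mathbb E_aS\le\sigma^2$, this difference has mean and second moment at most $\sigma^2/(4\gamma^2)$ under $a$. The other two claims now follow from (5), $|[u+\bar f]_0^1-u|\le|\bar f|$ and $\|\bar f\|\le\sigma$. ∎

#### Proof of Theorem 4.4

**Part (a).** Let $w$ be $(\epsilon,2\tau)$-good on $n$ samples, and put $v=G(w)$. Choose $a$ with $U_w(a)\ge\max\{0,\sup U_w-\tau\}$ and $\ell_w(a)\le\epsilon$. Strong convexity of $h$ gives

$$\epsilon\ge\Delta(a)+\big(h(\mathbb E_av)-h(c(a))\big)+\mathrm{Var}_a(v)/C .$$

All three terms are nonnegative. Hence

$$\Delta(a)\le\epsilon,\qquad U_w(a)\le C\epsilon,\qquad \mathrm{Var}_a(v)\le C\epsilon.\tag{6}$$

Every $b$ satisfies $\mathbb E_av-\mathbb E_bv\ge c(a)-c(b)-\tau$.

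Suppose $\tau>0$ and $U_w(b)\ge U_w(a)-\tau$. Then $b$ is within $2\tau$ of optimal, so $\ell_w(b)\le\epsilon$. Also $U_w(b)\ge-\tau$, so $\mathbb E_bw\ge h(\mathbb E_bv)\ge\omega(b)-\tau\max h'$. Therefore $\Delta(b)\le C_0\epsilon$, where $C_0=1+\max h'$.

It follows, for $\tau=0$ as well, that $\mathbb E_av-\mathbb E_bv\ge D_a(b)$ for all $b$, with $D_a$ defined at level $C_0\epsilon$. By Cauchy–Schwarz and Proposition 3.1,

$$\sum_b\pi_bD_a(b)\le\mathbb E_a\big[(v-\mathbb E_av)(1-\Lambda_\pi^n)\big]\le\sqrt{C\epsilon J_n(a,\pi)}\le\sqrt{\epsilon J_{Cn}(a,\pi)}.\tag{7}$$

This proves (a).

**Part (b).** Let $a$ attain $N=N(\epsilon,\tau)<\infty$. Set $\sigma^2=\tau/M$ for a large constant $M$, and $t=\lceil\epsilon/\sigma^2\rceil N$. Then $\sum_b\pi_bD_a(b)\le\sigma\sqrt{J_t(a,\pi)}$ for every prior.

Let $k=8Bt$. By Proposition 3.1, Lemma A.1 applies to the vectors $1-\Lambda_b^k$ in the mean-zero subspace of $L^2(P_a^k)$. It gives $f$ with

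$$\mathbb E_af=0,\qquad\|f\|\le\sigma,\qquad\mathbb E_bf\le-D_a(b)\quad\text{for all }b.\tag{8}$$

Put $\lambda=h'(c(a))$. For any $u\in[\gamma,1-\gamma]$, Proposition 4.5 applied to $\lambda f$ gives a contract $w$ on $34Bk$ samples with

$$\begin{gathered}\mathbb E_aw\ge u-C\sigma^2,\qquad\mathbb E_a(w-u)^2\le C\sigma^2,\\ \mathbb E_bw\le\max\{u-\lambda D_a(b)+C\sigma^2,\gamma\}\quad\text{for all }b.\end{gathered}\tag{9}$$

Here $C$ depends on neither $u$ nor $M$. The rest of the argument uses only (9).

Taylor's theorem gives $\mathbb E_aG(w)\ge G(u)-C\sigma^2$. Taking $u=\omega(a)+C'\sigma^2$ with $C'$ large therefore gives $U_w(a)\ge0$.

Convexity of $h$ gives $\omega(a)+\lambda(c(b)-c(a))\le\omega(b)$. Recall also that $\omega(b)\ge4\gamma$. For $M$ large, (9) thus implies

$$\mathbb E_bw\le\omega(b)+2\lambda\tau\quad\text{for all }b,\qquad \mathbb E_bw\le\omega(b)-\lambda\tau/2\quad\text{if }\Delta(b)>\epsilon.$$

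In the second case, $U_w(b)\le G(\mathbb E_bw)-c(b)<-\tau/C$. Since $\sup U_w\ge0$, every action within $\tau/C$ of optimal has $\Delta(b)\le\epsilon$. Its loss is at most $\epsilon+2\lambda\tau\le C\epsilon$.

**Part (c).** Let $a$ attain $N=N(\epsilon,0)$. As above, we obtain (8) with $\tau=0$, $\sigma=\sqrt\epsilon$ and $k=8BN$.

Apply Proposition 4.5 to $u=(c(a)-\gamma)/(1-2\gamma)$ and $f/(1-2\gamma)$, and rescale the output affinely from $[0,1]$ to $[\gamma,1-\gamma]$. This gives a function $v$ of $n=34Bk$ samples with

$$\|v-c(a)\|\le C\sigma,\qquad\mathbb E_bv\le\max\{c(a)+\mathbb E_bf,2\gamma\}\le c(b).$$

Let $e=c(a)+f-v$, so that $\|e\|\le C\sigma$. In the notation of Lemma A.4, put $z_b=\sqrt n\,y_b$ and $\beta=\nabla e/\sqrt n$, so that $|\beta|\le C\sigma$. Let $W,W'$ be the statistic of Lemma A.4(ii), computed on two disjoint blocks of $n$ samples. For a large constant $M$, set

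$$v'=v+\mathbb E_ae+\beta\cdot W-M\sigma\,W\cdot W' .$$

Then $\mathbb E_av'=c(a)$ and $\mathbb E_b[W\cdot W']=|\mathbb E_bW|^2$. If $|z_b|\le1$, Lemma A.4 gives

$$\mathbb E_bv'\le\mathbb E_bv+\mathbb E_be+(C-M/C)\sigma|z_b|^2\le c(a)+\mathbb E_bf\le c(b).$$

If $|z_b|>1$, it gives $\mathbb E_bv'\le c(b)+(C-M/C)\sigma\le c(b)$.

With $M$ fixed, $|v'-v|\le C\sigma\le\gamma$, so $w=h(v')$ is a contract. Action $a$ is a best response and $U_w(a)=0$. Its loss is at most $\epsilon+C\,\mathrm{Var}_a(v')\le C\epsilon$. ∎

#### Proof of Theorem 4.6

**Part (a).** Take $a,\sigma,t,\lambda$ as in the proof of Theorem 4.4(b). It suffices to construct a pairwise contract satisfying (9) on $Ct\log(1/\sigma)$ samples. The second claim of (a) then follows from Theorem 4.4(a).

*Step 1: the payments.* Let $L=\lceil6\log(1/\sigma)\rceil$ and $k=8B(L+1)t$. On $2t$ samples define

$$H_b=\sum_i\theta_b(X_i)+\sum_{i<j}\theta_b(X_i)\theta_b(X_j).$$

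This is the projection of $\Lambda_b^{2t}$ onto the closed space $\mathcal H_2$ of symmetric functions with Hoeffding components of orders one and two only (see Section A.3). We have $\|\sum_b\pi_bH_b\|^2=2t\Gamma_1+\binom{2t}2\Gamma_2$. By (4) and Proposition 3.1,

$$J_t\le t\Gamma_1+t^2\Gamma_2+e^{-L}(1+J_{(L+1)t})\le\Big\|\sum_b\pi_bH_b\Big\|^2+e^{-L}\|\Lambda_\pi^k\|^2 .$$

Apply Lemma A.1 to the vectors $(-H_b,\,e^{-L/2}\Lambda_b^k)$ in $\mathcal H_2\oplus L^2(P_a^k)$. We obtain $f\in\mathcal H_2$ and $\Psi\in L^2(P_a^k)$ with

$$\|f\|\le\sigma,\qquad\|\Psi\|\le\sigma e^{-L/2}\le\sigma^4,\qquad\mathbb E_bf\le-D_a(b)+\mathbb E_b\Psi\quad\text{for all }b .$$

*Step 2: the test.* Let $S_1$ be the statistic that Lemma A.2 gives for $\Psi$. The first check fails if $S_1>\sigma^6$. By Markov's inequality, $a$ fails with probability at most $\sigma^2$. An action with $\mathbb E_b\Psi\ge\sigma^2$ passes with probability at most $\sigma^6\,\mathbb E_b[1/S_1]\le\sigma^2$.

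Let $S_2$ be the statistic that Lemma A.3 gives for $f$, and put $V(b)=\mathbb E_b(f^{[4Bt]})^2$. In the same way, $\mathbb P_a(S_2>4\sigma^2)\le1/4$, and $\mathbb P_b(S_2\le4\sigma^2)\le1/4$ whenever $V(b)\ge16\sigma^2$. The second check fails if $S_2>4\sigma^2$ on a majority of $CL$ disjoint blocks. This reduces both error probabilities to $\sigma^2$.

Let $\psi=1$ when both checks pass. The total number of samples is $n\le CtL$.

*Step 3: verification.* Set $w=\psi\cdot[u+\lambda f^{[n]}]_0^1$. This has the form (3) because $f\in\mathcal H_2$. The first two bounds in (9) follow from (5), $\|f^{[n]}\|\le\sigma$ and $\mathbb P_a(\psi=0)\le2\sigma^2$.

If $\mathbb E_b\Psi\ge\sigma^2$ or $V(b)\ge16\sigma^2$, then $\mathbb E_bw\le\sigma^2\le\gamma$. Otherwise (5) gives

$$\mathbb E_bw\le u+\lambda\mathbb E_bf+\lambda^2V(b)/(4\gamma)\le u-\lambda D_a(b)+C\sigma^2 .$$

**Part (b).** By Theorem 4.4(a), it suffices to show that $n^{\rm pair}(C\epsilon,0)\le CN(\epsilon,0)\log(1/\epsilon)$. Take $a,f,k$ and $\sigma=\sqrt\epsilon$ from the proof of Theorem 4.4(c), and now put $z_b=\sqrt k\,y_b$. By (8) and Lemma A.4(i), there are a constant $C_1$ and a vector $\beta$ with $|\beta|\le C_1\sigma$ such that

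$$c(b)-c(a)\ge\beta\cdot z_b-C_1\sigma|z_b|^2\qquad\text{whenever }|z_b|\le1.\tag{10}$$

The construction uses only (10) and $\Delta(a)\le\epsilon$.

*Step 1: the contract.* Take $n=Lk$ samples with $L\ge2$, and define

$$Z_i=\sqrt k\,(\phi(X_i)-\mathbb E_a\phi),\qquad Z=\frac1n\sum_iZ_i,\qquad Y=\binom n2^{-1}\sum_{i<j}Z_i\cdot Z_j .$$

Then $\mathbb E_bZ=z_b$, $\mathbb E_bY=|z_b|^2$ and $|Y|\le2|Z|^2+d$. Hoeffding's inequality gives

$$\mathbb P_b(|Z-z_b|\ge x)\le2d\,e^{-2Lx^2/d}.$$

Choose $L=\lceil C\log(1/\sigma)\rceil$ so that the right side is at most $\sigma^8$ at $x=1/2$.

For $\zeta=(\zeta_0,\zeta_1)\in\mathbb R\times\mathbb R^d$ with $|\zeta|\le\sigma$, set

$$R=\zeta_0+(\beta+\zeta_1)\cdot Z-(C_1+1)\sigma Y,\qquad w=\mathbf 1\{|Z|\le1/2\}\cdot[\omega(a)+h'(c(a))R]_0^1 .$$

This is a pairwise contract. Since $|R|\le C\sigma(1+|Z|^2)$, clipping is inactive when the test passes, and $\mathbb E_bR^4\le C\sigma^4$ when $|z_b|\le1$.

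*Step 2: the choice of $\zeta$.* Let $e=G(w)-c(a)-R$. When the test passes, $-C\sigma^2\le e\le0$ by Taylor's theorem and concavity. When it fails, $e=-c(a)-R$. Hence $e\le R^2/\gamma$ everywhere, and Hölder's inequality gives $\|e\|\le C\sigma^2$.

The map $\zeta\mapsto-(\mathbb E_ae,\nabla e/\sqrt k)$ is continuous. By Lemma A.4(i), its values have norm at most $C\sigma^2\sqrt L\le\sigma$. Brouwer's theorem gives a fixed point, which we take as $\zeta$. Then $U_w(a)=\zeta_0+\mathbb E_ae=0$.

*Step 3: incentives.* For $|z_b|\le1$, (10) gives

$$U_w(b)\le\zeta_0+\zeta_1\cdot z_b+\mathbb E_be-\sigma|z_b|^2 .$$

For small $\sigma$, there are three cases.

- If $|z_b|^2\le1/L$, Lemma A.4(i) and the choice of $\zeta$ give $U_w(b)\le(C\sigma^2L-\sigma)|z_b|^2\le0$.
- If $1/L<|z_b|^2\le1$, the bound $e\le R^2/\gamma$ gives $U_w(b)\le C\sigma^2\sqrt L-\sigma/L<0$.
- If $|z_b|>1$, the test passes with probability at most $\sigma^8$, so $U_w(b)\le\sigma^8-c(b)<0$.

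Thus $a$ is a best response. Its loss is at most $\epsilon+C\|R+e\|^2\le C\epsilon$. ∎

#### Proof of Theorem 4.7

Let $g_-\le1\le g_+$ be the minimum and maximum of $G'$.

**Upper bound.** Choose $a$ with $\Delta(a)=0$. Then

$$\omega(a)-\omega(b)=\mu(a)-\mu(b)-\Delta(b)\le\|\theta_b\|-\Delta(b).$$

By the mean value theorem, $c(a)-c(b)\le g_+\|\theta_b\|-g_-\Delta(b)$. With $\tau=g_-\epsilon/2$, both cases in the definition of $D_a$ give

$$D_a(b)\le g_+\|\theta_b\|-\tau\le g_+^2\|\theta_b\|^2/(4\tau).$$

The operator $\sum_b\pi_b\theta_b\otimes\theta_b$ has rank at most $m$, trace $\sum_b\pi_b\|\theta_b\|^2$, and squared Hilbert–Schmidt norm $\Gamma_2$. Therefore

$$\sum_b\pi_b\|\theta_b\|^2\le\sqrt{m\Gamma_2}\le\sqrt{2mJ_t}\,/\,t .$$

So $N(\epsilon,\tau)\le C\sqrt m\,\epsilon^{-3/2}$. Apply Theorems 4.4(b) and 4.6(a), and rescale $\epsilon$. Best responses exist, so the resulting contracts are $(\epsilon,0)$-good.

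**Lower bound.** Let $p=\lfloor m/2\rfloor$ and $\delta=4M\epsilon$ for a constant $M\ge2$. The signals are pairs $(i,s)\in\{1,\dots,p\}\times\{\pm1\}$. Action $a$ has the uniform law, with $\omega(a)=1/2$ and $\mu(a)=1$. Each $z\in\{\pm1\}^p$ is a further action, with

$$P_z(i,s)=\frac{1+\delta z_is}{2p},\qquad\omega(z)=\frac12-\frac\delta4,\qquad\mu(z)=1-\frac\delta2 .$$

This problem belongs to $\mathfrak P_m$ for small $\epsilon$. Since $\Delta(z)=M\epsilon>\epsilon$, an $(\epsilon,0)$-good contract must implement $a$. Each $z$ saves at least $g_-M\epsilon$ in cost. For the uniform prior on $z$, (7) gives

$$\epsilon/C\le J_n=\cosh(n\delta^2/p)^p-1\le e^{n^2\delta^4/(2p)}-1 .$$

Hence $n=\Omega(\sqrt m\,\epsilon^{-3/2})$.

**Part (b).** Use the same problem with $p=1$, so that the signals are $\pm1$. Let $w$ be $(\epsilon,0)$-good with $K=0$. The constants $C$ below do not depend on $M$.

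By (6), $\mathbb E_a(w-1/2)^2\le C\epsilon$. Let $F$ be the set of samples $x$ for which $w(x)$ or $w(-x)$ lies in $\{0,1\}$. Then $\mathbb P_a(F)\le C\epsilon$. Outside $F$, the sum $w(x)+w(-x)$ equals the constant $g(1)+g(-1)$.

Let $\bar{\mathbb P}$ be the equal mixture of the sample laws of the two deviations. Both $\bar{\mathbb P}$ and $\mathbb P_a$ are invariant under $x\mapsto-x$. Hence

$$\bar{\mathbb E}w\ge\mathbb E_aw-\bar{\mathbb P}(F)-\mathbb P_a(F).$$

Put $r=\log(1/\epsilon)$, and suppose that $nr\delta^2\le2$. Each likelihood ratio then has $L^r$ norm at most $\cosh(r\delta)^{n/r}\le e$. By Hölder's inequality, any $Y\in[0,1]$ with $\mathbb E_aY\le C\epsilon$ satisfies

$$\bar{\mathbb E}Y\le e(C\epsilon)^{1-1/r}\le e^2C\epsilon.$$

Apply this to $\mathbf 1_F$ and to $(w-1/2)^2$. Participation gives $\mathbb E_aw\ge1/2$, so Taylor's theorem at $1/2$ yields $\bar{\mathbb E}G(w)\ge c(a)-C\epsilon$.

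One of the two deviations therefore has payoff at least $(g_-M-C)\epsilon$. By (6), $U_w(a)\le C\epsilon$. For large $M$ this contradicts the optimality of $a$. Thus $n>2/(r\delta^2)$. ∎

#### Proof of Corollary 4.8

Let $T(\epsilon)$ be the infimum of the real $t\ge1$ for which there exist $a$ and $\beta$ with $\Delta(a)\le\epsilon$, $|\beta|^2\le\epsilon t$, and

$$c(b)-c(a)\ge\beta\cdot y_b-\sqrt\epsilon\,t|y_b|^2\qquad\text{whenever }t|y_b|^2\le1 .$$

This condition weakens as $t$ or $\epsilon$ grows. Theorem 4.4(a) and (10) give $T(C\epsilon)\le Cn^*(\epsilon,0)$. The construction following (10) gives $n^*(C\epsilon,0)\le CT(\epsilon)\log(1/\epsilon)$.

If $T$ is infinite somewhere, the first alternative holds. Otherwise $T$ is a semialgebraic function, by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at $0^+$ to a constant times a rational power (Bochnak et al. 1998). Since $T\ge1$, that power is $-\alpha$ with $\alpha\ge0$. ∎

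#### Proof of Corollary 4.9

Pointwise products of positive semidefinite kernels are positive semidefinite. The binomial expansion therefore shows that $(\kappa_a^{(1)})^j-(r\kappa_a^{(2)})^j$ is positive semidefinite for each $j$. Hence $\Gamma_j^{(1)}\ge r^j\Gamma_j^{(2)}$, and so $J_t^{(1)}\ge J_{rt}^{(2)}$. ∎

### A.3 Technical lemmas

**Lemma A.1.** *Let $\Phi_b$ be vectors in a Hilbert space and let $D(b)$ be real numbers. Suppose $\sum_b\pi_bD(b)\le\sigma\|\sum_b\pi_b\Phi_b\|$ for every prior. Then some $f$ with $\|f\|\le\sigma$ satisfies $\langle f,\Phi_b\rangle\ge D(b)$ for all $b$.*

*Proof.* For finitely many $b$, the minimax theorem gives

$$\max_{\|f\|\le\sigma}\min_\pi\sum_b\pi_b\big(\langle f,\Phi_b\rangle-D(b)\big)=\min_\pi\Big(\sigma\Big\|\sum_b\pi_b\Phi_b\Big\|-\sum_b\pi_bD(b)\Big)\ge0 .$$

Each constraint defines a weakly closed subset of a weakly compact ball. The finite intersection property completes the proof. ∎

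In the next two lemmas, $P=P_a$, and $Q$ is any probability measure with $Q\le BP$. The operators $\mathsf P_i$ and $\mathsf Q_i$ integrate out the $i$th sample, and $1/0=\infty$.

We use the decomposition of Hoeffding (1948). A symmetric $f\in L^2(P^k)$ is the orthogonal sum $\sum_{I\subseteq\{1,\dots,k\}}f_{|I|}(X_I)$, whose component of order $j$ is

$$f_j=(1-\mathsf P_1)\cdots(1-\mathsf P_j)\,\mathsf P_{j+1}\cdots\mathsf P_kf .$$

The components of $f^{[n]}$ are $\binom kj\binom nj^{-1}f_j$. We also use $\binom kj\binom nj^{-1}\le(k/n)^j$.

**Lemma A.2.** *For $\Psi\in L^2(P^k)$ there is a statistic $S\ge0$ of $16Bk$ samples such that $\mathbb E_PS\le\|\Psi\|^2$ and $\mathbb E_Q[1/S]\le(\mathbb E_Q\Psi)^{-2}$ for all $Q$.*

*Proof.* Let $\rho=1/(4\sqrt B)$ and $r=k/\rho^2=16Bk$. Define

$$Q_\rho=\rho Q+(1-\rho)P,\qquad T=\prod_{i\le r}\big(\rho+(1-\rho)\mathsf P_i\big).$$

We first show that every $g\ge0$ on $\mathcal X^r$ satisfies

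$$\mathbb E_Q\big[1/T(g^2)\big]\le(\mathbb E_{Q_\rho}g)^{-2}.\tag{11}$$

By truncation and monotone convergence, we may assume that $g$ is bounded and bounded away from zero.

*One sample.* Normalize so that $\mathbb E_Pg^2=1$. Put $x=g-1\ge-1$ and $s=\mathbb E_Px^2$, so that $\mathbb E_Px=-s/2$. Then $T(g^2)\ge1+2\rho x\ge1/2$, and hence

$$1/T(g^2)\le1-2\rho x+8\rho^2x^2.$$

Since $\mathbb E_Qx^2\le Bs$, the left side of (11) is at most $1-2\rho\,\mathbb E_Qx+s/2$. Since $(1+y)^{-2}\ge1-2y$ for $y>-1$, the right side is at least $1-2\rho\,\mathbb E_Qx+(1-\rho)s$. As $\rho\le1/4$, (11) follows.

*Induction.* For positive $u$, the functional $\|u\|_{-2}=(\mathbb E_Qu^{-2})^{-1/2}$ is concave. Write a sample as $(x_1,x')$, let $T'$ act on $x'$ only, and put $u(x_1,x')=\sqrt{T'(g^2)}$. Apply the one-sample case for each fixed $x'$, then Jensen's inequality, then the induction hypothesis:

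$$\big\|\sqrt{T(g^2)}\big\|_{-2}\ge\Big\|\int u(y,\cdot)\,Q_\rho(dy)\Big\|_{-2}\ge\int\|u(y,\cdot)\|_{-2}\,Q_\rho(dy)\ge\mathbb E_{Q_\rho}g .$$

This proves (11).

*The statistic.* We may take $\Psi$ symmetric. Let $\tilde\Psi$ be $\Psi^{[r]}$ with its component of order $j$ multiplied by $\rho^{-j}$. Then

$$\|\tilde\Psi\|^2=\sum_j\rho^{-2j}\binom kj^2\binom rj^{-1}\|\Psi_j\|^2\le\sum_j\binom kj\|\Psi_j\|^2=\|\Psi\|^2 .$$

Each $\Psi_j$ has $P$-mean zero in every variable, so $\mathbb E_{Q_\rho}\Psi_j=\rho^j\mathbb E_Q\Psi_j$. Thus $\mathbb E_{Q_\rho}\tilde\Psi=\mathbb E_Q\Psi$.

Take $S=T(\tilde\Psi^2)$. The operator $T$ preserves $P$-means, which gives the first claim. Inequality (11) with $g=|\tilde\Psi|$ gives the second. ∎

**Lemma A.3.** *Let $f\in L^2(P^k)$ and $\bar f=f^{[2Bk]}$. There is a statistic $S\ge0$ of $32Bk$ samples such that $\mathbb E_PS\le\|f\|^2$ and $\mathbb E_Q[1/S]\le1/\mathbb E_Q\bar f^2$ for all $Q$.*

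*Proof.* By Lemma A.2, it suffices to find a function $\Psi$ of $r=2k$ samples with $\|\Psi\|\le\|f\|$ and $\mathbb E_Q\bar f^2\le(\mathbb E_Q\Psi)^2$ for all $Q$.

Take $f$ symmetric and put $g=f^{[r]}$, so that $\bar f=g^{[Br]}$. For $0\le i\le r$, define

$$R_i=(1-\mathsf P_1)\cdots(1-\mathsf P_i)g,\qquad F_i=\big(\mathsf P_1\cdots\mathsf P_iR_i^2\big)^{1/2},\qquad\Psi=\Big(\sum_i\binom riF_i^2\Big)^{1/2}.$$

*The norm of $\Psi$.* The function $R_i$ retains exactly the Hoeffding terms of $g$ that involve all of the first $i$ samples. Hence

$$\|\Psi\|^2=\sum_i\binom ri\sum_{j\ge i}\binom{r-i}{j-i}\|g_j\|^2=\sum_j2^j\binom rj\|g_j\|^2\le\sum_j\binom kj\|f_j\|^2=\|f\|^2 .$$

*The mean of $\Psi$.* Let $g_i^Q$ be the Hoeffding components of $g$ under $Q$. Since $(1-\mathsf Q_l)(1-\mathsf P_l)=1-\mathsf Q_l$,

$$g_i^Q=(1-\mathsf Q_1)\cdots(1-\mathsf Q_i)\,\mathsf Q_{i+1}\cdots\mathsf Q_rR_i .$$

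Each $1-\mathsf Q_l$ is a contraction on $L^2(Q^i)$. Using $Q^i\le B^iP^i$ and then Minkowski's integral inequality,

$$\|g_i^Q\|_{L^2(Q^i)}\le B^{i/2}\|\mathsf Q_{i+1}\cdots\mathsf Q_rR_i\|_{L^2(P^i)}\le B^{i/2}\,\mathbb E_QF_i .$$

The Hoeffding decomposition under $Q$ now gives

$$\mathbb E_Q\bar f^2=\sum_i\binom ri^2\binom{Br}i^{-1}\|g_i^Q\|_{L^2(Q^i)}^2\le\sum_i\binom ri(\mathbb E_QF_i)^2\le(\mathbb E_Q\Psi)^2 .$$

The last step is Jensen's inequality for a weighted Euclidean norm. ∎

For the last lemma, suppose the technology has finite rank. Let $d$ be the dimension of $\mathcal V=\mathrm{span}\{P_b-P_{b'}\}$. We may assume $d\ge1$, since otherwise (2) with $\tau=0$ makes $a$ a cheapest action and a fixed wage suffices.

Choose events $E_1,\dots,E_d$ whose evaluation maps $\nu\mapsto\nu(E_j)$ form a basis of the dual of $\mathcal V$. Let $\nu_1,\dots,\nu_d$ be the dual basis of $\mathcal V$. For a dominating action $a$, put

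$$\phi=(\mathbf 1_{E_j})_{j\le d},\qquad y_b=\mathbb E_b\phi-\mathbb E_a\phi,\qquad\vartheta=(d\nu_j/dP_a)_{j\le d}.$$

Then $\theta_b=y_b\cdot\vartheta$ and $\mathbb E_a\vartheta=0$. Each $\nu_j$ is a fixed finite combination of the laws $P_b$, so $|\vartheta|\le C$. Each $E_j$ and its complement have positive probability under some action, so $1/C\le P_a(E_j)\le1-1/C$. Both bounds are uniform over dominating actions.

**Lemma A.4.** *Let $n\ge1$ and $z_b=\sqrt n\,y_b$.*

*(i) For $e\in L^2(P_a^n)$, put $\nabla e=\mathbb E_a[e\sum_i\vartheta(X_i)]$. Then $|\nabla e|\le C\sqrt n\,\|e\|$, and for $|z_b|\le1$,*

$$|\mathbb E_be-\mathbb E_ae-\nabla e\cdot y_b|\le C\|e\|\,|z_b|^2 .$$

*(ii) There is $W:\mathcal X^n\to\mathbb R^d$ with $|W|\le C$ such that $|\mathbb E_bW-z_b|\le C|z_b|^2$ for $|z_b|\le1$, and $|\mathbb E_bW|\ge\min\{|z_b|,1\}/C$ for all $b$.*

*Proof.* (i) For $|z_b|\le1$,

$$\Big\|\Lambda_b^n-1-\sum_i\theta_b(X_i)\Big\|^2=(1+\|\theta_b\|^2)^n-1-n\|\theta_b\|^2\le C|z_b|^4 .$$

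Both claims follow from Cauchy–Schwarz.

(ii) Fix $j$ and let $p=P_a(E_j)$. Define

$$Y=\sum_i\mathbf 1_{E_j}(X_i)-np,\qquad \alpha=\frac{\mathbb E_a|Y|}{\sqrt n\,p(1-p)},\qquad W_j=\frac{\mathrm{sgn}\,Y-\mathbb E_a\,\mathrm{sgn}\,Y}{\alpha}.$$

Hölder's inequality gives $\mathbb E_a|Y|\ge(\mathbb E_aY^2)^{3/2}/(\mathbb E_aY^4)^{1/2}\ge\sqrt n/C$. Hence $|W_j|\le C$.

Let $\varphi(z)$ be the mean of $W_j$ when $E_j$ has probability $p+z/\sqrt n$. The function $\varphi$ is nondecreasing. The expansion in (i), applied to the Bernoulli variables $\mathbf 1_{E_j}(X_i)$, gives $|\varphi(z)-z|\le Cz^2$ for $|z|\le1$. So $|\varphi(z)|\ge|z|/2$ for $|z|\le1/(2C)$. Monotonicity then gives $|\varphi(z)|\ge\min\{|z|,1\}/(4C)$ for all $z$. Combining the $d$ coordinates proves (ii). ∎
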